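# Cascaded Observed Control—Exact Infinite-Horizon Optimality for a Nearby Reference on Incrementally Stabilizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hamzezadeh and Petruska showed that a Kalman smoother solves unconstrained linear-quadratic tracking problems and approaches the infinite-horizon optimum as the horizon grows. For nonconvex problems this convergence can fail. This work proves a replacement that holds for every bounded reference. The plant may be nonlinear and time varying, and the cost nonconvex. The data must be uniformly smooth, the full state and control must be tracked, and a known feedback must make the plant incrementally exponentially stable. Inputs added to that feedback may be box constrained or quantized. A deterministic cascade of three globally solved smoothers with $N$ steps of preview then produces exactly the infinite-horizon global optimum for a reference within $O(1/N)$ of the given one, uniformly in time. No controller improves this order over the class, and ordinary receding-horizon control achieves no vanishing bound. On an open dense set of references, the cascade also converges geometrically to the optimum for the given reference itself. For linear plants with convex costs and input sets, this holds for every bounded reference.

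**Index Terms**—Observed control, nonlinear model predictive control, estimation-control duality, backward error, global optimality.

## I. Introduction

Model predictive control (MPC) replaces an infinite-horizon problem by a sequence of finite ones. Observed control, introduced by Hamzezadeh and Petruska [1], solves the finite problems with a smoother that treats the reference as a measurement. Their main result [1, Theorem 1] concerns stabilizable, time-invariant, unconstrained linear-quadratic problems. It states that the Rauch-Tung-Striebel (RTS) smoother returns the finite-horizon optimizer, and that this optimizer converges to the infinite-horizon solution. For nonlinear problems they obtain local optimality on the finite horizon. Three other lines of work relate finite and infinite horizons.

*Sensitivity methods* show that distant data have exponentially little influence on the present control [2]–[5]. They require convexity, or they work near a solution that satisfies a nondegeneracy condition. The corresponding convergence theorems for maximum a posteriori smoothers in [6], [7] assume log-concavity.

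*Turnpike and genericity methods* give global conclusions under strict dissipativity [8] or for generic cost functions [9]. Exponential convergence also holds almost surely for fully actuated systems on a torus with independent, identically distributed random potentials [10]. These results do not cover an arbitrary prescribed reference for a nonconvex problem.

*Inverse optimality* shows that a receding-horizon law is infinite-horizon optimal for a modified stage cost [11], [12]. This is the closest precedent for the guarantee sought here. The modification is a difference of value functions, however, and need not be small or have the form of a reference change.

Without convexity, no preview length determines the first optimal control uniformly over references (Section V). This work therefore measures *backward error*, in the sense of Wilkinson [13]. The backward error is the distance by which the reference must move for the executed trajectory to become exactly optimal. The plant, weights, nonconvex costs, and constraints stay fixed.

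The primary contribution is a controller with backward error $O(1/N)$ for every bounded reference. It applies to smooth, incrementally stabilizable plants with full tracking, and it uses globally solved smoothers. A second contribution is geometric convergence in the ordinary sense on an open dense set of references. This set can be taken to contain every bounded reference in the setting of [1]. A third contribution is a pair of impossibility results: the order $1/N$ is optimal, and the guarantee does not extend to general input constraints on unstable plants. To the author's knowledge, no backward error bound of this kind was previously known for nonconvex MPC.

Several tools are borrowed. Overlapping windows are used in [7], [14]. Perturbing a problem to make a point exactly optimal follows Ekeland [15], and exchanging curvature for a reference shift adapts Stechkin's nearest-point argument [16]. The proofs also use the exchange argument of Aubry-Mather theory [17], Agmon's exponential weights [18], the IMS localization formula [19], and De Giorgi's iteration over shrinking domains [20].

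Section II fixes the problem class. Section III presents the controller and proves the main theorem. Section IV gives a finite implementation, and Section V proves the impossibility results.

## II. Preliminaries

Norms are Euclidean or induced unless marked otherwise, $\|x\|_W^2=x^\top Wx$, and $\|z\|_\infty=\sup_k\|z_k\|$. Time intervals are intersected with $\mathbb N=\{0,1,\dots\}$. The *depth* of a step in an interval $I$ is its distance to $\mathbb N\setminus I$. The derivative with respect to the input at step $j$ is $\partial_j$. Constants $C$ may change between occurrences and depend only on the quantities $L,\lambda,n,m$ introduced below.

### A. Model Predictive Control

Consider the plant and input parametrization
$$x_{k+1}=f_k(x_k,u_k),\qquad u_k=\pi_k(x_k)+v_k,$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The augmented state is $\chi_k=(x_k,u_k)$. The initial condition is $\chi_{-1}=(x_0,u_{-1})$, with $f_{-1}(x,u)=x$. An input sequence is *admissible* if $v_k\in\mathcal V_k$ for all $k$. For a reference $z$, the stage cost is
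$$\ell_k=\|z_k-\chi_k\|_W^2+J_k(\chi_{k-1},\chi_k).\tag{1}$$

**Assumption 1.** There is a constant $L\ge1$ with the following properties.

1. The maps $f_k,\pi_k$ are $C^3$. Their values at the origin and their derivatives of orders one to three are bounded by $L$.
2. Each $J_k$ is nonnegative and $C^3$. Its value and gradient at the origin, and its derivatives of orders two and three, are bounded by $L$.
3. $L^{-1}\mathbb I\preceq W\preceq L\mathbb I$, $\|\chi_{-1}\|\le L$, and $\|z\|_\infty\le L$.
4. Each $\mathcal V_k$ contains a point of norm at most $L$ and is a product of $m$ subsets of $\mathbb R$. Each factor is either a nondegenerate closed interval, possibly unbounded, or a discrete set with spacing at least $1/L$.

**Assumption 2.** For some $\lambda\in(0,1)$, every trajectory satisfies $\|\partial x_j/\partial x_k\|\le L\lambda^{j-k}$ for $j\ge k$. Here $x_k$ is arbitrary, and the inputs $v_i\in\mathbb R^m$ are arbitrary and held fixed.

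These assumptions cover stabilizable linear plants. They also cover $x_{k+1}=Ax_k+B(u_k+\varphi(x_k))$ when $(A,B)$ is stabilizable and $\varphi$ has three bounded continuous derivatives. For an incrementally stable plant one may take $\pi_k=0$, so that $\mathcal V_k$ describes actuator saturation or quantization.

The problem of [1] is recovered, up to additive constants, by taking
$$W=\begin{bmatrix}Q_p&M_p\\M_p^\top&R_p\end{bmatrix},\qquad z_k=W^{-1}\begin{bmatrix}Q_px_{r,k}\\0\end{bmatrix},\qquad J_k=\|u_k-u_{k-1}\|_{\tilde R_p}^2.$$
Invertibility of $W$ is also needed there, since $W^{-1}$ is the measurement covariance.

For $j\ge k$, the assumptions give
$$\|\chi_j-\chi_j'\|\le C\lambda^{j-k}\|\chi_k-\chi_k'\|+C\sum_{k<i\le j}\lambda^{j-i}\|v_i-v_i'\|,\tag{2}$$
$$\|\chi_j\|\le C\Big(1+\lambda^{j-k}\|\chi_k\|+\max_{k<i\le j}\|v_i\|\Big).\tag{3}$$
The first bound follows by integrating the Jacobians. The second follows by telescoping over trajectories restarted from $x=0$ at successive times.

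Write $F_z=\sum_k\ell_k$. This sum may diverge. By (2), however, $F_z(w)-F_z(v)$ is an absolutely convergent series when $v$ is bounded and $w$ differs from it at finitely many steps. An *infinite-horizon solution* is a bounded admissible $v$ with $F_z(w)-F_z(v)\ge0$ for all such admissible $w$. The changes may have any size and any finite duration, so this is a global notion.

### B. State Estimation

A *window* is a finite time interval or $\mathbb N$. A window that begins at time zero uses the true initial condition. A window that begins at $s>0$ uses $\chi_{s-1}=0$.

On a finite window, a *solution* is a global minimizer of the summed stage costs. It is the trajectory estimate of the minimum-energy smoother [21], [22], whose forward recursion is
$$V_k(\chi)=\min_{\chi'}\{V_{k-1}(\chi')+\ell_k(\chi',\chi)\}.\tag{4}$$
The minimum is over admissible predecessors of $\chi$, and a minimizing path is carried along. In the setting of [1], this is the Kalman filter together with the RTS smoother. The first control of a solution on $[0,N]$ is denoted $u_0^{[N]}$.

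## III. Cascaded Observed Control

Solutions on overlapping windows of a nonconvex problem may disagree throughout their overlap. The cascade first computes a provisional plan. A weak attraction to this plan then forces neighboring window solutions to agree near the points where they are joined. A concave term, subtracted in advance, allows all of these modifications to be absorbed into a change of reference.

### A. Infinite-Horizon Equivalence

Let $a$ be an admissible input or input sequence. A scalar component of $a$ is *free* if it lies in the interior of an interval factor, and *stiff* otherwise. Let $\mathsf n(a)$ have entry $+1$ at lower endpoints of interval factors, $-1$ at upper endpoints, and $0$ elsewhere. Define
$$\Pi_a(w)=\|w-a\|^2+\mathsf n(a)^\top(w-a).$$
If $w$ is admissible and $y=w-a$ has stiff part $y^s$, then
$$\|y\|^2\le\Pi_a(w),\qquad \|y^s\|_1\le L\,\Pi_a(w).\tag{5}$$

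Let $T$ be the largest power of two with $3T\le N$, and put $t=\Lambda/T$. The constants $\Lambda$ and $M$ are fixed in the proof. With $s_i=(i+\frac12)T$, define the staggered blocks
$$I_i=[iT,(i+1)T),\qquad H_i=[s_{i-1},s_i),\qquad i\ge0.$$
To *smooth on a block* is to extend it by $T/2$ steps on each side, solve on that window, and retain the part on the block.

**Algorithm 1: Cascaded Observed Control**

1. Smooth $F^1=F_z$ on each $I_i$. Call the retained augmented states $c_k$.
2. Smooth $F^2=F^1-Mt\sum_k\|\chi_k-c_k\|^2$ on each $I_i$. Call the retained inputs $a_k$.
3. Smooth $F^3=F^2+t\sum_k\Pi_{a_k}(v_k)$ on each $H_i$. Call the retained inputs $\hat v_k$.
4. Apply $u_k=\pi_k(x_k)+\hat v_k$.

For $k\in H_i$, the three passes use data before time $(i+\frac52)T\le k+3T$. The preview is therefore at most $N$.

**Theorem 1.** *Let Assumptions 1–2 hold. There are constants $M,\Lambda,N_0,C$, depending only on $L,\lambda,n,m$, such that the following statements hold for $N\ge N_0$ and any choices among tied minimizers.*

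1. *For every reference with $\|z\|_\infty\le L$, the output $\hat v$ is the unique infinite-horizon solution for some reference $z'$ with*
$$\|z'-z\|_\infty\le C/N.$$
2. *There is a set $\mathcal Z$, independent of $N$, that contains an open dense subset of the ball $\|z\|_\infty\le L$ and has the following property. For $z\in\mathcal Z$, the infinite-horizon solution $v^*$ for $z$ is unique, and there are $C_z$ and $\alpha_z<1$ with*
$$\sup_k\|\chi_k(\hat v)-\chi_k(v^*)\|+\|u_0^{[N]}-u_0^*\|\le C_z\alpha_z^N.$$
3. *If $f_k,\pi_k$ are affine, $J_k$ is convex, and all input factors are intervals, then $\mathcal Z$ is the whole ball.*

Parts 2 and 3 contain the convergence statement of [1, Theorem 1] for bounded references. The proof occupies the rest of this section, and Assumptions 1–2 remain in force.

*Remark.* The controller never needs to compute $z'$. It performs six stages of (4) per time step on average, regardless of $N$. For $k\ge N$, the input $\hat v_k$ does not depend on the initial condition. The control thus splits into a reactive part $\pi_k(x_k)$ and an anticipatory part $\hat v_k$, as in the linear theory of [1].

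### B. Bounds and Locality

A *modified objective* is obtained by adding to each $\ell_k$ a polynomial $q_k(\chi_k,v_k)$ of degree at most two, with coefficients bounded by a constant $\epsilon_0$. Fix $\epsilon_0$ so small that $|q_k|\le1+\|\chi_k\|^2/(4L)$. This is possible because $\|v_k\|\le C(1+\|\chi_k\|)$.

**Lemma 1.** *There is a constant $D\ge2$ such that every modified objective has a solution on every window, and all input components of every solution lie in $[-D+1,D-1]$.*

*Proof.* Each stage cost is at least $\|\chi_k\|^2/(4L)-C$, so solutions exist on finite windows. The stage costs also grow at most quadratically, with gradients that grow at most linearly.

Take a solution on any window and let $Y=\max(L,\sup_k\|\chi_k\|)$. Replace its inputs on $[i,j]$ by admissible inputs of norm at most $L$. By (3), the new cost on $[i,j]$ is at most $C(j-i+1)+C\|\chi_{i-1}\|^2$. By (2), the later cost changes by at most $CY(1+\|\chi_{i-1}\|+\|\chi_j\|)$. Optimality gives
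$$\sum_{k=i}^j\|\chi_k\|^2\le C(j-i+1)+CY(1+\|\chi_{i-1}\|+\|\chi_j\|).\tag{6}$$
The term $\|\chi_j\|$ can be omitted if $j$ ends the window.

Suppose $Y>L$ and choose $k_0$ with $\|\chi_{k_0}\|\ge Y/2$. For any integer $R\ge1$, (6) bounds the sum over $|k-k_0|\le R$ by $CR+CY^2$. On each side of $k_0$, within distance $R$, there is therefore either a window boundary or a state of norm at most $C+CY/\sqrt R$. Applying (6) between these points gives
$$Y^2/4\le CR+CY+CY^2/\sqrt R.$$
A large constant $R$ now yields $Y\le C$, which also bounds the inputs.

Finally, solutions on $[0,N]$ have a componentwise convergent subsequence. By (2), the series defining cost differences converge uniformly along it. The limit is therefore an infinite-horizon solution. ∎

Call an admissible sequence *feasible* if its components lie in $[-D,D]$. By (3), all states generated from inputs in this cube lie in a fixed ball.

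**Lemma 2.** *There is a constant $K\ge L$ such that the following statements hold for modified objectives on any windows, at all inputs with components in $[-D,D]$.*

*(a) For $1\le p\le3$,*
$$\|\partial_{i_1}\cdots\partial_{i_p}F\|\le K\lambda^{\operatorname{diam}\{i_1,\dots,i_p\}}.\tag{7}$$
*The Hessian has norm at most $K$ and is $K$-Lipschitz. The cost after any step $k$ is $K$-Lipschitz in $\chi_k$ on the fixed ball.*

*(b) Suppose two problems have the same stage costs on an interval $I$ contained in both windows, and their inputs differ by at most $\epsilon$ at each step of $I$. Then their first and second partial derivatives, taken at steps of depth at least $d$ in $I$, differ by at most $K(\epsilon+\lambda^d)$.*

*(c) If a finitely supported change $y$ is split into pieces $y^\beta$ with disjoint time supports, then*
$$\Big|F(v+y)-F(v)-\sum_\beta[F(v+y^\beta)-F(v)]\Big|\le K\sum\lambda^{j-i}\|y_i\|\|y_j\|,\tag{8}$$
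*where the last sum is over steps $i<j$ in different pieces.*

*Proof.* Regard the trajectory after step $k$ as a function of $\chi_k,v_{k+1},v_{k+2},\dots$. Let $\partial$ be a mixed derivative of order one to three whose earliest and latest variables have times $i$ and $l$. Then
$$\partial\chi_j=0\quad(j<l),\qquad \|\partial\chi_j\|\le C\lambda^{j-i}\quad(j\ge l).\tag{9}$$
For order one this follows from (2). A higher derivative obeys the linearized state recursion, forced by products of at least two lower derivatives. By induction, the forcing at time $j$ vanishes for $j<l$ and is at most $C\lambda^{j-i}\lambda^{j-l}$ otherwise. Assumption 2 and variation of constants give (9).

Applying the chain rule and summing over $j\ge l$ bounds the corresponding cost derivative by $C\lambda^{l-i}$. The Hessian bounds follow by summing over rows. This proves (a).

For (b), let $k$ be the earliest differentiated input. The states at $k-1$ differ by $C(\epsilon+\lambda^d)$, by (2). Stages after $I$ contribute at most $C\lambda^d$, by (9). For the stages in $I$, apply the mean value theorem with the derivative bounds just proved, including those in the state variable.

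For (c), add the pieces one at a time. Each error is a mixed second difference, which (7) bounds. ∎

To permit inexact smoothing later, call an admissible $b$ an *$\varepsilon$-solution* on a finite window if two conditions hold. Its components lie in $[-D+1,D-1]$, and some $\xi$ with $\|\xi\|\le\varepsilon$ satisfies
$$F(w)-F(b)\ge\xi^\top(w-b)-\varepsilon\|w-b\|^2\quad\text{for all feasible }w.\tag{10}$$
Solutions have this property with $\varepsilon=0$.

A *section on $I$* is a modified objective viewed as a function of the inputs on a finite interval $I$, with the other inputs frozen at feasible values. Let $G$ be such a section. Let $b$ be a solution or $\varepsilon$-solution of a problem whose window contains $I$ and whose stage costs on $I$ are those of $G$. Integrating the gradient estimate of Lemma 2(b) gives
$$G(w)\ge G(b)-C|I|(\varepsilon+\lambda^d)\tag{11}$$
whenever $w$ is feasible and differs from $b$ only at depth at least $d$ in $I$.

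### C. Convergence under a Fixed Margin

A feasible sequence $v$ has *margin* $\mu>0$ if $F(w)-F(v)\ge\mu\|w-v\|^2$ for all feasible $w$ that differ from it at finitely many steps.

**Lemma 3.** *Let $G$ be a section on $I$, let $a,b$ be feasible, and let $I'\subseteq I$, $\mu>0$, and $\gamma\ge0$. Suppose that*
$$G(w)-G(a)\ge\mu\|w-a\|^2-\gamma,\qquad G(w')-G(b)\ge-\gamma$$
*for all feasible $w,w'$ that differ from $a,b$, respectively, only on $I'$. There are $C_\mu$ and $\alpha_\mu<1$ such that $\|b_k-a_k\|^2\le C_\mu(\gamma+\alpha_\mu^d)$ at depth at least $d$ in $I'$.*

*Proof.* Put $\delta=b-a$ and $d_j=|j-k|$. For $0\le r<d$, exchange the entries of $a$ and $b$ with $d_j\le r$. The hypotheses and (8) give
$$\mu\sum_{d_j\le r}\|\delta_j\|^2\le2\gamma+K\sum_{d_i\le r<d_j}\lambda^{|i-j|}\|\delta_i\|\|\delta_j\|.$$
Take $\alpha\in[\lambda,1)$, multiply by $(1-\alpha)\alpha^r$, and sum over $r$. A pair on the right receives weight at most
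$$(1-\alpha)|i-j|\,\lambda^{-|i-j|/2}\alpha^{(d_i+d_j)/2}.$$
With $S=\sum_j\alpha^{d_j}\|\delta_j\|^2$, it follows that
$$\mu S\le C_{\mu,\alpha}\,d\,\alpha^d+2\gamma+C(1-\alpha)S.$$
Choose $C(1-\alpha)\le\mu/2$ and use $\|\delta_k\|^2\le S$. A slightly larger $\alpha$ absorbs the factor $d$. ∎

**Corollary 1.** *A sequence $v$ with positive margin for a modified objective is its unique infinite-horizon solution. Moreover, $u_0^{[N]}$ converges geometrically to its first control.*

*Proof.* Let $b$ be an infinite-horizon solution, which exists and is feasible by Lemma 1. Take $I=[0,k+2d]$ and $I'=[0,k+d]$, and freeze the other inputs at $v$. By (11), Lemma 3 applies with $\gamma=C(k+d)\lambda^d$. Letting $d\to\infty$ gives $b_k=v_k$. For the second claim, let $b$ solve the problem on $[0,N]$ and take $k=0$, $d=\lfloor N/2\rfloor$. ∎

### D. Agreement at the Junctions

Lemma 3 is too weak for the attraction in Algorithm 1. A margin of order $1/T$ gains only a constant factor over $T$ steps. Gradual exchanges do better, because their relative cost falls as the trajectories approach each other.

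In this subsection and the next, every smoother may return an $\varepsilon$-solution with $\varepsilon=T^{-8}$. The constants are chosen in the order $D,K,M,\Lambda,N_0$, with $\Lambda\ge2$. For large $N_0$, all added terms have coefficients below $\epsilon_0$. Hence the constants used to choose $M$ and $\Lambda$ do not depend on $M$ or $\Lambda$.

Write $I_i(r)=[s_i-r,s_i+r)$. Take the second smoother's window objective for $I_i$, and freeze the inputs outside $I_i$ at that window's output. Add $t\Pi_a(w)-\xi^\top w$ on $I_i$, where $\xi$ comes from (10). The resulting section $G_i$ satisfies
$$G_i(w)-G_i(a)\ge\tfrac t2\Pi_a(w)\quad\text{for feasible }w.\tag{12}$$
Apart from $\xi$, its stage costs on $I_i$ are those of $F^3$. Let $b^i$ denote the third smoother's output on the whole window around $H_i$.

**Lemma 4.** *If $\Lambda$ is a sufficiently large constant, then both $b=b^i$ and $b=b^{i+1}$ satisfy*
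$$\sum_{j\in I_i(3T/16)}\|b_j-a_j\|^2\le CT^{-6}.$$

*Proof.* Both windows contain $I_i$. Write $G=G_i$ and $\delta=b-a$ on $I_i$. By (11),
$$G(w)\ge G(b)-CT^{-7}\tag{13}$$
for feasible changes of $b$ on $I_i(7T/16)$. Define
$$e_k=\sum_{j\in I_i}\lambda^{|j-k|/3}\Pi_{a_j}(b_j).$$
Free and stiff components are taken relative to $a$. By (5) and the Cauchy-Schwarz inequality,
$$\sum_j\lambda^{|j-k|/3}\|\delta_j\|\le Ce_k^{1/2},\qquad \sum_j\lambda^{|j-k|/3}\|\delta_j^s\|\le Ce_k.\tag{14}$$

*Step 1: a gradual exchange.* Choose two separated runs of $h$ steps in $I_i(7T/16)$, called ramps. Let $\Omega$ be their union and $S=\sum_{k\in\Omega}e_k$.

Assign an angle $\theta$ to every scalar input component. It equals $\pi/2$ between the ramps and zero beyond them. On the ramps, it interpolates linearly for free components and equals zero for stiff components. With componentwise products, put
$$w^1=a+(\sin\theta)\delta,\qquad w^2=a+(\cos\theta)\delta.$$
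Both sequences are feasible. The claim is that
$$X:=G(w^1)+G(w^2)-G(a)-G(b)\le C(h^{-2}S+S^{3/2}).\tag{15}$$

Expand $G$ about $a$ into its linear part, quadratic part, and remainder $\mathcal R$. The linear part contributes zero to $X$. Indeed, the gradient vanishes in free components by (12), and $\sin\theta+\cos\theta=1$ in stiff components.

The quadratic part contributes
$$\tfrac12\sum_{p,q}\big(\cos(\theta_p-\theta_q)-1\big)[\nabla^2G(a)]_{pq}\,\delta_p\delta_q,$$
where $p,q$ range over scalar components. A pair at times $j\le l$ contributes only if $[j,l]$ meets $\Omega$. For two free components,
$$(\theta_p-\theta_q)^2\le Ch^{-2}(l-j+1)\,|\Omega\cap[j,l]|.$$
By (7) and (14), these pairs contribute at most $Ch^{-2}S$. Pairs containing a stiff component contribute at most $C\sum_{k\in\Omega}e_k^{3/2}\le CS^{3/2}$.

For the remainder, let $y$ lie componentwise between zero and $\delta$. Then (7) and (14) give
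$$\|\partial_k\mathcal R(y)\|\le Ce_k,\qquad \|\partial_j\partial_l\mathcal R(y)\|\le K\sum_r\lambda^{\operatorname{diam}\{j,l,r\}}\|\delta_r\|.$$
By the first bound, setting all ramp angles to zero changes the remainder's contribution by at most $C\sum_{k\in\Omega}e_k^{3/2}$. What remains is a mixed second difference between the inner interval and its complement. Each pair $j,l$ in it encloses some $k\in\Omega$, for which
$$\operatorname{diam}\{j,l,r\}\ge\tfrac13(|j-k|+|l-k|+|r-k|).$$
The second bound and (14) again give $C\sum_{k\in\Omega}e_k^{3/2}$. This proves (15).

*Step 2: iteration.* Define
$$R_\nu=2^{-\nu}T/16,\qquad \varrho_0=7T/16,\qquad \varrho_{\nu+1}=\varrho_\nu-2R_\nu,$$
so that $\varrho_\nu\ge3T/16$. Let $E_\nu=\sum_{j\in I_i(\varrho_\nu)}\Pi_{a_j}(b_j)$. Feasibility gives $E_0\le E_*T$ for a constant $E_*\ge1$. Suppose that
$$E_\nu\le E_*T\,2^{-14\nu}\quad\text{and}\quad4^\nu\le T/16.$$

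The set $I_i(\varrho_\nu-R_\nu)\setminus I_i(\varrho_{\nu+1})$ consists of two runs of $R_\nu\ge\sqrt T/4$ steps. The sum of $e_k$ over these runs is at most
$$C(E_\nu+\lambda^{R_\nu/3})\le CT\,2^{-14\nu}.$$
Partition each run into ramps of length $h=2^\nu$, and choose one with the smallest sum. Then $S\le C2^{-12\nu}$, and (15) gives $X\le C2^{-14\nu}$.

Apply (12) to $w^1$, which equals $b$ on $I_i(\varrho_{\nu+1})$, and apply (13) to $w^2$. This gives
$$\tfrac t2E_{\nu+1}\le X+CT^{-7}\le C2^{-14\nu}.$$
Since $t=\Lambda/T$, a large constant $\Lambda$ yields $E_{\nu+1}\le E_*T\,2^{-14(\nu+1)}$. At the first $\nu$ with $4^\nu>T/16$, the induction gives $E_\nu\le CT^{-6}$. ∎

### E. From Agreement to Exact Optimality

Call a feasible $b$ *stationary* for a function $P$ if $[\nabla P(b)]_p(w_p-b_p)\ge0$ for every feasible $w$ and every interval component $p$.

**Lemma 5.** *Let $P,\hat P$ be sections on the same interval. Let $a$ be admissible with components in $[-D+1,D-1]$, and suppose $P(w)-P(a)\ge\tau\Pi_a(w)$ for all feasible $w$, where $0<\tau\le1$. Let $b$ be stationary for $\hat P$. With $\kappa=1/(32K)$, suppose that throughout the input cube*
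$$\|b-a\|\le\kappa\tau^2,\qquad\|\nabla(\hat P-P)\|\le\kappa\tau^2,\qquad\|\nabla^2(\hat P-P)\|\le\kappa\tau.$$
*Then $\hat P(w)-\hat P(b)\ge\frac\tau8\|w-b\|^2$ for all feasible $w$.*

*Proof.* The hypothesis on $P$ implies $\nabla^2P(a)\succeq2\tau\mathbb I$ on the free components. It also implies $|[\nabla P(a)]_p|\ge\tau$ in components where $a$ is an interval endpoint. In those components $|[\nabla\hat P(b)]_p|\ge\tau/2$.

Let $y=w-b$, with free and stiff parts $y^f,y^s$ relative to $a$, and put $\rho=\tau/(8K)$. First suppose $\|y\|\le\rho$. The discrete components of $y$ then vanish, so stationarity gives $\nabla\hat P(b)^\top y\ge\frac\tau2\|y^s\|$. Along the segment from $b$ to $w$, the Hessian of $\hat P$ is within $\tau/4$ of $\nabla^2P(a)$. Hence
$$\hat P(w)-\hat P(b)\ge\big(\tfrac\tau2-2K\rho\big)\|y^s\|+\tau\|y^f\|^2-\tfrac\tau8\|y\|^2\ge\tfrac\tau8\|y\|^2.$$
In particular, $\hat P(a)\ge\hat P(b)$.

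If $\|y\|>\rho$, then $\|w-a\|\ge\|y\|/2\ge\rho/2$. Therefore
$$\hat P(w)-\hat P(b)\ge\hat P(w)-\hat P(a)\ge\tau\|w-a\|^2-\kappa\tau^2\|w-a\|\ge\tfrac\tau8\|y\|^2.\qquad∎$$

*Proof of Theorem 1, part 1.*

*Step 1: matching the gradients.* Let $F^3_i$ be the window objective that produced $b^i$, and let $\xi^i$ be its vector in (10). For $j\in H_i$, define
$$r_j=\partial_jF^3_i(b^i)-\xi^i_j-\partial_jF^3(\hat v),\qquad \hat F=F^3+\sum_jr_j^\top v_j,$$
where $F^3$ is taken on $\mathbb N$. By Lemma 4, $\hat v$ and $b^i$ differ by at most $CT^{-3}$ on $H_i$ extended by $3T/16$ on each side. Lemma 2(b) gives $\|r_j\|\le CT^{-3}$. By (10), $\hat v$ is stationary for $\hat F$.

*Step 2: changes away from junctions.* Let $\hat v+y$ be feasible, with $y$ supported at depth at least $T/16$ in $H_i$. The functions
$$y\mapsto\hat F(\hat v+y),\qquad y\mapsto F^3_i(b^i+y)-(\xi^i)^\top y$$
have the same gradient at zero. By Lemma 2(b), their Hessians differ in norm by at most $CT\lambda^{T/16}$. For large $T$, (10) therefore gives
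$$\hat F(\hat v+y)-\hat F(\hat v)\ge-T^{-1}\|y\|^2.\tag{16}$$

*Step 3: changes near a junction.* Form sections on $I_i(T/8)$ by freezing $G_i$ at $a$ and $\hat F$ at $\hat v$. Call them $P$ and $\hat P$. Apply Lemma 4 and Lemma 2(b) on $I_i(3T/16)$, and include the linear terms $r$ and $\xi$. Every first and second partial derivative of $\hat P-P$ is then $O(T^{-3})$. Consequently, on this interval,
$$\|\hat v-a\|\le CT^{-3},\qquad\|\nabla(\hat P-P)\|\le CT^{-5/2},\qquad\|\nabla^2(\hat P-P)\|\le CT^{-2}.$$
For large $T$, Lemma 5 applies with $\tau=t/2\ge1/T$. Thus (16) also holds for changes supported on $I_i(T/8)$.

*Step 4: arbitrary changes.* Let $w=\hat v+y$ be feasible, with $y$ finitely supported. For an integer $h\in(T/16,T/8]$, cut $y$ at all points $s_i\pm h$, $i\ge0$. Every resulting piece satisfies (16).

Two steps $j<l$ are separated for at most $l-j$ of the $T/16$ values of $h$. Averaging (8) over $h$ gives
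$$\hat F(w)-\hat F(\hat v)\ge-\frac1T\|y\|^2-\frac{16K}T\sum_{j<l}(l-j)\lambda^{l-j}\|y_j\|\|y_l\|\ge-\frac CT\|y\|^2.$$
Increase $\Lambda$ so that this last constant satisfies $C/T\le t/2$. By (5),
$$\hat F(w)+t\Pi_{\hat v}(w)-\hat F(\hat v)\ge\tfrac t2\Pi_{\hat v}(w).\tag{17}$$

*Step 5: changing the reference.* The objective in (17) is $F_z+\sum_j\psi_j(\chi_j)$, where
$$\psi_j(\chi)=-Mt\|\chi-c_j\|^2+t\Pi_{a_j}(v)+t\Pi_{\hat v_j}(v)+r_j^\top v,\qquad v=u-\pi_j(x).$$
On the fixed ball of states, the last three terms have gradient and Hessian bounded by $C_1t$, with $C_1$ independent of $M$ and $\Lambda$. Choose $M=C_1$. Each $\psi_j$ is then concave on that ball. Set
$$z_j'=z_j-\tfrac12W^{-1}\nabla\psi_j(\chi_j(\hat v)).$$
Since $T>N/6$, this gives $\|z'-z\|_\infty\le Ct\le C/N$.

Up to additive constants, $F_{z'}$ results from replacing each $\psi_j$ by its tangent plane at $\chi_j(\hat v)$. A concave function lies below its tangent plane, so (17) yields
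$$F_{z'}(w)-F_{z'}(\hat v)\ge\tfrac t2\Pi_{\hat v}(w)\ge\tfrac t2\|w-\hat v\|^2.\tag{18}$$
For large $N$, $F_{z'}$ is a modified objective. Corollary 1 shows that $\hat v$ is its unique infinite-horizon solution. ∎

*Remark.* For the reference $z'$, the output also overtakes every other feasible sequence $w=\hat v+y$, including those with infinitely many changes. By (18), (2), and Lemma 2(a), the excess cost of $w$ through step $k$ is at least
$$\tfrac t2\sum_{j\le k}\|y_j\|^2-C\sum_{j\le k}\lambda^{k-j}\|y_j\|.$$
Either the first sum diverges or the second tends to zero. The excess is therefore positive for all large $k$.

### F. Convergence for the Given Reference

*Proof of Theorem 1, parts 2 and 3.* Here the smoothers are exact. Let $\mathcal Z$ consist of the references for which some sequence $v^*$ has a positive margin $\mu$. Corollary 1 gives uniqueness and the bound on $u_0^{[N]}$.

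*Convergence of the cascade.* Consider the passes $p=1,2,3$ in order. For any window $I$ of pass $p$, let $G$ be the section of the infinite-horizon objective $F^p$ on $I$, frozen at $v^*$. Let $I'$ contain the steps of depth at least $T/4$ in $I$. By (11), the window solution meets the second hypothesis of Lemma 3 with $\gamma$ exponentially small in $T$.

For $p=1$, the first hypothesis is the margin of $v^*$. Lemma 3 gives exponentially small input errors at depth at least $3T/8$ in $I$. By (2), $\sup_k\|c_k-\chi_k(v^*)\|$ is exponentially small.

For $p=2$, expand the subtracted squares and use (2). They lower $G(w)-G(v^*)$ by at most
$$Ct\|w-v^*\|^2+CT\sup_k\|c_k-\chi_k(v^*)\|.$$
For large $T$, Lemma 3 applies with margin $\mu/2$. It shows that $\|a-v^*\|_\infty$ is exponentially small.

For $p=3$, the added penalties are nonnegative on admissible inputs. At $v^*$ they total at most $CT\|a-v^*\|_\infty$ on $I$. Lemma 3 applies once more, and (2) gives the asserted state bound. Smaller values of $N$ are absorbed into $C_z$.

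*Openness and density.* By part 1, references $z'$ satisfying (18) are dense in the open ball. It suffices to show that each is an interior point of $\mathcal Z$. Fix one, with its sequence $\hat v$ and $\tau=t/2$. Let $\|\tilde z-z'\|_\infty\le\epsilon$, and let $\tilde v$ be a solution for $\tilde z$.

By (9), the first and second partial derivatives of $F_{\tilde z}-F_{z'}$ are $O(\epsilon)$. Apply Lemma 3 and (11) on intervals of radii $2d$ and $d$ around any step, with $\gamma=Cd(\epsilon+\lambda^d)$. Taking $d$ large and then $\epsilon$ small shows that $\|\tilde v-\hat v\|_\infty\to0$ as $\epsilon\to0$, uniformly over these choices.

Fix a length $R$. For small $\epsilon$, Lemma 5 applies on every interval of at most $R$ steps. It gives $\tilde v$ the margin $\tau/8$ against changes on that interval. Cut an arbitrary change along a grid of spacing $R$, and average (8) over the grid offsets. The loss is at most $C\|y\|^2/R$. Choosing $R\ge16C/\tau$ leaves the margin $\tau/16$, so $\tilde z\in\mathcal Z$.

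*The convex case.* Under the hypotheses of part 3, convexity and first-order optimality of a solution $v^*$ give
$$F_z(w)-F_z(v^*)\ge\sum_k\|\chi_k(w)-\chi_k(v^*)\|_W^2\ge\frac{\|w-v^*\|^2}{L(1+L)^2}.$$
Thus every reference belongs to $\mathcal Z$. ∎

## IV. Finite Implementation

The recursion (4) acts on functions. When no interval constraints are present, a gridded recursion retains the exact conclusion of Theorem 1, part 1.

**Corollary 2.** *Let Assumptions 1–2 hold, with every input factor either $\mathbb R$ or an explicitly given discrete set. Then part 1 of Theorem 1 can be achieved with $N^{O(n+m)}$ arithmetic operations and evaluations of $f_k,\pi_k,J_k$ per time step.*

*Proof.* It suffices to compute $T^{-8}$-solutions. Restrict input components to $[-D+1,D-1]$, and grid the continuous ones with mesh $h$. At each forward step, extend every stored path by every available input. Among paths whose augmented states lie in the same cube of side $h$, keep only the cheapest. This requires $h^{-O(n+m)}$ operations per stage.

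Compare the stored paths, completed by the remaining optimal inputs, with a true solution. By Lemma 2(a), each input rounding and each path replacement increases the completed cost by at most $Ch$. The cheapest final path $b$ is therefore within $CTh$ of optimal.

Take $\rho=T^{-9}$ and $h=\rho^4/T$, so that $F(w)\ge F(b)-C\rho^4$ for all admissible $w$. Let $\xi$ equal $\nabla F(b)$ in the continuous components and zero elsewhere. A step of length $\rho^2$ against this gradient gives $\|\xi\|\le C\rho^2$. Symmetric steps of length $\rho$ give $\nabla^2F(b)\succeq-C\rho\,\mathbb I$ on the continuous components.

For feasible $b+y$, it follows that
$$F(b+y)-F(b)-\xi^\top y\ge-C\rho\|y\|^2.$$
For $\|y\|\le\rho$, the discrete components vanish and Taylor's theorem applies. For $\|y\|>\rho$, the left side is at least $-C\rho^4-C\rho^2\|y\|$. Thus (10) holds with $\varepsilon=T^{-8}$ for large $T$. ∎

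The exponent is far too large for practical use. The corollary establishes that an exact optimization oracle is unnecessary in this case.

## V. Case Studies and Discussion

A controller has *preview $N$* if $u_k$ uses no reference value after $z_{k+N}$. The first and third examples allow it unlimited computation.

### A. The Order $1/N$ Is Optimal

Take a scalar control, $x_k\equiv0$, $u_{-1}=0$, $\pi_k=0$, $\mathcal V_k=\mathbb R$, $W=\mathbb I$, and
$$J_k=(u_k-u_{k-1})^2+12(1+\cos u_k).$$
This time-invariant, unconstrained problem satisfies Assumptions 1–2 for references bounded by $2$. Let $D$ be its constant from Lemma 1.

**Theorem 2.** *For this problem and every controller with preview $N$, some reference with $\|z\|_\infty\le1$ gives backward error at least $1/(D(N+1))$. For that reference, the first control also differs by more than $1$ from the first control of every infinite-horizon solution.*

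*Proof.* Let $z_k^\pm=0$ for $k\le N$ and $z_k^\pm=(0,\pm1)$ afterwards. Consider a reference at distance less than $1/(D(N+1))$ from $z^+$, with control components $\zeta_k$, and let $u$ be a solution.

Second-order optimality in $u_k$ requires $6-12\cos u_k\ge0$. Hence $1<|u_k|\le D$ for all $k$. If $u_0,\dots,u_{k-1}$ are negative, reversing their signs changes the cost by
$$4u_{k-1}u_k-4\sum_{j<k}\zeta_j|u_j|.$$
In the second term, the indices $j\le N$ contribute less than $4$ in total. Every later index contributes at most $-2$.

Suppose $u_0<0$. If some $u_k$ is positive, the first such $k$ makes the change negative. If none is positive, a sufficiently large $k$ does so. Both cases contradict optimality, so $u_0>1$. By symmetry, solutions for references equally close to $z^-$ have $u_0<-1$.

The controller chooses the same first control for $z^+$ and $z^-$. Take $z^+$ if that control is nonpositive, and $z^-$ otherwise. ∎

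### B. A Single Smoother Is Not Enough

Keep the preceding plant, but take $\mathcal V_k=\{-1,1\}$ and $J_k=(u_k-u_{k-1})^2$. For $z_k=(0,\zeta_k)$, the finite-horizon cost is, up to a constant,
$$4\,(\text{number of switches})-2\sum_k\zeta_ku_k.$$

First let the partial sums of $\zeta$ be $(-1)^k/2$. Summation by parts bounds the cost on $[0,N]$ below by
$$2\,(\text{number of switches})-(-1)^Nu_N,$$
with equality for constant sequences. Hence $u_0^{[N]}=(-1)^N$. The convergence statement of [1] therefore cannot hold for every reference in the present class.

Next let $\zeta_0=-1/2$, $\zeta_1=1/4$, $\zeta_k=0$ for $2\le k\le N$, and $\zeta_k=2$ afterwards. Ordinary MPC solves globally on $[k,k+N]$ from the current state and applies the first control. At time zero it selects $u_0=-1$. At time one it sees $\zeta_{N+1}$ and selects $u_1=1$.

For a perturbed reference $\zeta'$, reversing $u_0$ changes the cost of this trajectory by $-4-4\zeta_0'$. Optimality thus requires $\zeta_0'\le-1$. The worst-case backward error of ordinary MPC is at least $1/2$ for every $N\ge1$, whereas Algorithm 1 achieves $O(1/N)$ on the same system.

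### C. Constraints on an Unstable Plant

Assumption 1 constrains only the input added to a stabilizing feedback. To see why some restriction is needed, consider
$$x_{k+1}=3x_k+p_k-q_k,\qquad p_k,q_k\ge0,\qquad x_0=0,$$
with cost $\sum_k\|z_k-(x_k,p_k,q_k)\|^2$. Any state can be reached from any other in one step. Call a bounded admissible trajectory optimal if no admissible change of finitely many states and controls improves it.

**Theorem 3.** *For this problem, every controller with finite preview has backward error at least $1/3$ on some reference with $\|z\|_\infty\le7$.*

*Proof.* Let $z_k^\pm=(0,-1,-1)$ for $k\le N$ and $z_k^\pm=(\pm6,-1,-1)$ afterwards. Take an optimal trajectory for a reference within $1/3$ of $z^+$, and suppose $p_0=0$.

If $k\ge1$ is the first step with $p_k>0$, then $x_k\le0$. Increase $p_{k-1}$ and $x_k$ by $\epsilon$, and decrease $p_k$ by $3\epsilon$. The derivative of the cost at $\epsilon=0$ is at most $8/3+2/3-4<0$, a contradiction.

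Hence $p\equiv0$, and boundedness forces $q\equiv0$ and $x\equiv0$. For $k>N$, increase $p_{k-1}$ and $x_k$ by $\epsilon$, and increase $q_k$ by $3\epsilon$. The derivative is at most $8/3-34/3+8<0$, again a contradiction. Thus $p_0>0$.

Moreover $q_0=0$, since otherwise lowering both initial controls reduces the cost. By symmetry, optimal trajectories for references within $1/3$ of $z^-$ have $p_0=0$ and $q_0>0$. A common first control cannot satisfy both requirements. ∎

## VI. Conclusion

For smooth, incrementally stabilizable plants with full tracking, three cascaded global smoothers turn $N$ steps of preview into an exactly optimal infinite-horizon trajectory for a reference within $O(1/N)$ of the given one. The guarantee covers every bounded reference, allows nonconvex costs and box-constrained or quantized residual inputs, and has the optimal order. Geometric convergence for the unchanged reference holds on an open dense set, and everywhere in the linear-convex case.

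The analysis assumes an exact model. It does not cover hard state constraints or smoothers that find only local minimizers. Theorem 3 shows that an extension to general constraints needs further assumptions or a weaker notion of error.

## References

[1] E. T. Hamzezadeh and A. J. Petruska, "Observed control—Linearly scalable nonlinear model predictive control with adaptive horizons," arXiv:2508.13339, 2025.

[2] S. Na and M. Anitescu, "Exponential decay in the sensitivity analysis of nonlinear dynamic programming," *SIAM J. Optim.*, vol. 30, 2020.

[3] S. Shin and V. M. Zavala, "Controllability and observability imply exponential decay of sensitivity in dynamic optimization," arXiv:2101.06350, 2021.

[4] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," arXiv:2210.12312, 2022.

[5] P. C. Huang and Z. Song, "Horizon-uniform sensitivity and decay of terminal reward perturbations in discrete-time Pontryagin systems," arXiv:2606.17762, 2026.

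[6] P. Chigansky and Y. Ritov, "On the Viterbi process with continuous state space," *Bernoulli*, vol. 17, 2011.

[7] N. Whiteley, M. W. Jones, and A. P. F. Domanski, "The infinite Viterbi alignment and decay-convexity," arXiv:1810.04115, 2018.

[8] T. Damm, L. Grüne, M. Stieler, and K. Worthmann, "An exponential turnpike theorem for dissipative discrete time optimal control problems," *SIAM J. Control Optim.*, vol. 52, 2014.

[9] A. J. Zaslavski, *Turnpike Properties in the Calculus of Variations and Optimal Control*. Springer, 2006.

[10] R. Iturriaga, K. Khanin, and K. Zhang, "Exponential convergence of solutions for random Hamilton-Jacobi equations," arXiv:1703.10218, 2017.

[11] R. R. Bitmead, M. Gevers, and V. Wertz, *Adaptive Optimal Control: The Thinking Man's GPC*. Prentice Hall, 1990.

[12] L. Magni and R. Sepulchre, "Stability margins of nonlinear receding-horizon control via inverse optimality," *Syst. Control Lett.*, vol. 32, 1997.

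[13] J. H. Wilkinson, *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

[14] W. Xu and M. Anitescu, "Exponentially accurate temporal decomposition for long-horizon linear-quadratic dynamic optimization," *SIAM J. Optim.*, vol. 28, 2018.

[15] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, 1974.

[16] S. B. Stechkin, "Approximation properties of sets in normed linear spaces," *Rev. Math. Pures Appl.*, vol. 8, 1963.

[17] S. Aubry and P. Y. Le Daeron, "The discrete Frenkel-Kontorova model and its extensions I," *Physica D*, vol. 8, 1983.

[18] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[19] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[20] E. De Giorgi, "Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari," *Mem. Accad. Sci. Torino*, vol. 3, 1957.

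[21] R. E. Larson and J. Peschon, "A dynamic programming approach to trajectory estimation," *IEEE Trans. Autom. Control*, vol. 11, 1966.

[22] R. E. Mortensen, "Maximum-likelihood recursive nonlinear filtering," *J. Optim. Theory Appl.*, vol. 2, 1968.
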